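\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}

\begin{document}

\title{Classical and Quantum Bounds on Detecting the\\
    Entropy of a Markov Source with Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A stationary ergodic $k$th-order Markov source with entropy $0$, over an alphabet of size $\sigma$, runs forever around a cycle of at most $N=\sigma^k$ characters. Until it emits some $k$-tuple twice, however, its output need show no sign of this. Gagie~\cite{Gag09} used that observation to prove that, for fixed $k$ and large $\sigma$, the first $(\sigma-k)^{k/2-\epsilon}$ characters do not suffice to tell entropy $0$ from entropy at least $\log(\sigma-k)$. His bound, like the later bounds of Han et al.~\cite{HJL18} on estimating the entropy of a first-order chain, concerns algorithms that read consecutive characters. Suppose instead that the first $n$ characters are stored, and that an algorithm pays only for those it queries, adaptively and perhaps in superposition. We call $n$ the \emph{horizon}. Gagie's argument no longer applies, because the algorithm can look a whole period ahead. Indeed, the horizon must matter, since characters $N!$ apart always agree when the entropy is $0$.

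For $k=1$, a cycle with no repeated tuple is an injective function, and much is known. Zhandry~\cite{Zha15}, extending the collision bound of Aaronson and Shi~\cite{AS04}, showed that telling a random injection from a random function takes $\Omega(N^{1/3})$ quantum queries. Chakraborty, Fischer, Matsliah and de~Wolf~\cite{CFMW10}, following Lachish and Newman~\cite{LN11}, showed that testing for an injective period of length about $N$ takes $\Omega(\sqrt{N/(\log N\log n)})$ classical queries, but only $O(1)$ quantum queries when $n$ is a suitable multiple of $N^2$. For $k\geq2$ the tuples overlap, and the obvious reductions to these results fail. Concatenating distinct $k$-tuples does not control the tuples that straddle them, while blocks short enough for every $k$-tuple to contain one give periods of only about $\sqrt N$. We know of no earlier random-access bounds with the right exponents for $k\geq2$.

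We prove that a random cyclic string of length about $N^{1-\epsilon}$ with no repeated $k$-tuple cannot be told from a uniformly random string without $\Omt(N^{1/2})$ classical or $\Omt(N^{1/3})$ quantum queries. This holds for all $\sigma\geq2$ and $k\geq1$, provided $N$ is large. It follows that Gagie's exponent $k/2$ survives classical random access whenever $\log n=N^{o(1)}$, even if the high-entropy source is known to be uniform and memoryless. For fixed $k$, large $\sigma$ and horizon $n=N^\alpha$, matching algorithms give the following query complexities for his problem, restricted to stationary ergodic sources:
\[
\begin{array}{c|cc}
 & \ \mbox{classical}\ & \ \mbox{quantum}\ \\ \hline
\rule{0ex}{2.6ex} 1/2<\alpha<1\ & \sigma^{k/2+o(1)} & \sigma^{k/3+o(1)}\\
\alpha>1 & \sigma^{k/2+o(1)} & O(1)
\end{array}
\]
For longer horizons we bound the classical complexity on both sides in terms of $D(M,n)$, the size of the smallest $A\subseteq\{1,\ldots,n\}$ such that every positive integer up to $M$ divides a nonzero difference of elements of $A$. Closely related sets appear in Umans and Wang's conjectures about factoring~\cite{UW25} (see also~\cite{HS26}). We do not determine $D(M,n)$ for exponentially large $n$, nor the quantum complexity for horizons between $N^{1-o(1)}$ and $2N$.

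Our proof adds noise to the string gradually, as in the generator form of Stein's method~\cite{Bar88}, and analyzes each step with a cluster expansion (see, e.g.,~\cite{SS05}). The main point is that a repeat looks uniform from each of its occurrences taken alone. The first-order terms therefore essentially cancel, and the others can be bounded by the polynomial method~\cite{BBC01}, with the added noise serving to hide the repeats.

Logarithms are base $2$, $0<\epsilon<1/2$ is a constant and $N$ is sufficiently large. In the lemmas and Theorem~\ref{thm:switch}, all constants depend only on $\epsilon$. The symbols $\Ot$ and $\Omt$ hide constant powers of $\log N$, and hence of $k$.

Fix an integer $P$ with $N^{1/3}\leq P\leq N^{1-\epsilon}$. We consider cyclic strings of length $kP$ over $\mathbb Z_\sigma$, cut into \emph{cells} of $k$ characters indexed by $\mathbb Z_P$. Let $\mu$ be the uniform distribution on those in which all $kP$ of the $k$-tuples are distinct. An unadorned $\E$ is an average over all strings, and $\E_S$ averages over the contents of a set $S$ of cells.

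A \emph{link} is an unordered pair $e=\{a,b\}$ of cells, its \emph{ends}, with $a=b$ allowed. Let $B_e$ indicate that equal $k$-tuples start at two distinct positions, one in $a$ and the other in $b$. It depends only on the cells in $V(e)=\{a,a+1,b,b+1\}$. Given all the characters outside one $k$-tuple, at most one value of that tuple makes it equal to the tuple at a specified other position, even if the two overlap. Hence
\begin{equation}\label{eq:beta}
\E_{\{a,a+1\}}B_e\leq\beta:=k^2/N\qquad\mbox{for }a\in e .
\end{equation}
For a set $\gamma$ of links, let $B_\gamma=\prod_{e\in\gamma}B_e$ and $V(\gamma)=\bigcup_{e\in\gamma}V(e)$. We call $\gamma$ a \emph{cluster at $S$} if its links can be ordered so that each $V(e)$ meets either $S$ or $V(e')$ for an earlier link $e'$. Finally, let
\[
\Phi^S=\prod_{e:\,V(e)\cap S=\emptyset}(1-B_e),\qquad \Phi=\Phi^\emptyset,\qquad Z=\E\Phi ,
\]
so $\mu$ has density $\Phi/Z$.

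\begin{lemma}\label{lem:cluster}
Let $|S|\leq3\log N$. Then $Z>0$ and $\E\Phi^S\leq2Z$. For any constant $j\geq1$, the sum of $\E B_\gamma$ over the clusters at $S$ with $j$ links is $\Ot(N^{-\epsilon\lceil\sqrt j/6\rceil})$.
\end{lemma}

\begin{proof}
The first part is the usual induction behind the Local Lemma~\cite{EL75}. We claim that $\Pr[B_e=1]\leq2\beta$ conditioned on the vanishing of any set of other indicators. Each cell lies in $V(e')$ for at most $2P$ links $e'$, so at most $8P$ of those indicators share a cell with $B_e$. The rest are jointly independent of $B_e$. By induction on the size of the set, the conditional probability is at most $\beta/(1-16P\beta)\leq2\beta$. It follows that $Z>0$ and $Z\geq(1-4|S|P\beta)\,\E\Phi^S$.

Now order a cluster as in the definition. Call a link \emph{fresh} if it has an end $a$ such that $\{a,a+1\}$ misses $V(e')$ for every earlier fresh link $e'$. If $r$ links are fresh, then applying~\eqref{eq:beta} to them in reverse order gives $\E B_\gamma\leq\beta^r$. Every end of every link is within distance $1$ of an end of a fresh link, so $j\leq(6r)^2$. Given the earlier links, there are $\Ot(P)$ choices for a fresh link and $O(1)$ for any other. The sum is therefore at most the sum of $\Ot((P\beta)^r)$ over the integers $r$ with $\sqrt j/6\leq r\leq j$. \qed
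\end{proof}

A \emph{probe of order $j$} consists of a string $x$, families $U_1,\ldots,U_j$ of intervals of cells, which we call \emph{slots}, and a real function $\psi(y_1,\ldots,y_j)$. All the slots are pairwise disjoint, those in $U_a$ have a common length, and $y_a$ ranges over their possible contents. We require that $\psi$ average to $0$ over each argument separately, that $\E|\psi|\leq2^j$ and, if $j=2$, that $\psi\geq-1$. The probe's value on a function $g$ is
\[
W(g)=\sum_{u_1\in U_1,\ldots,u_j\in U_j}\E_y\Big[\psi(y)\,g\big(x[u_1\leftarrow y_1,\ldots,u_j\leftarrow y_j]\big)\Big],
\]
where $y$ is uniform and $x[u\leftarrow y]$ means $x$ with $y$ written over $u$.

\begin{lemma}\label{lem:expand}
There is a constant $c$ such that, for $1\leq\ell\leq2\log N$ and any function $g$ with $|g|\leq1$,
\[
\Big|\sum_{I}\E_\mu[g-\E_Ig]\Big|=\Ot\Big(N^{-\epsilon}+\sup_W N^{1-j}|W(g)|\Big).
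\]
The sum is over the $P$ intervals $I$ of $\ell$ cells, and the supremum is over the probes $W$ of order $j$, $2\leq j\leq c$, whose slots have at most $\ell+c$ cells.
\end{lemma}

\begin{proof}
Let $m=\lceil(12/\epsilon)^2\rceil$ and $c=4m^2$. Every set $S$ below has at most $2\log N+O(1)$ cells, so Lemma~\ref{lem:cluster} applies to it.

We first expand $\Phi$ around a set $S$, multiplying out its factors $1-B_e$ one at a time. On each branch, let $\gamma$ be the set of links for which we have taken the term $-B_e$. We always expand next a factor for which $V(e)$ meets $S\cup V(\gamma)$, and we stop when there is none or when $|\gamma|=m$. Each cluster at $S$ with fewer than $m$ links arises exactly once, and its unexpanded factors multiply to $\Phi^{S\cup V(\gamma)}$. Each cluster with $m$ links arises at most once, and its unexpanded factors multiply to at most $\Phi^{S\cup V(\gamma)}$. Since $B_\gamma$ and $\Phi^{S\cup V(\gamma)}$ are independent, Lemma~\ref{lem:cluster} gives
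\begin{equation}\label{eq:forward}
\Phi=\sum_{|\gamma|<m}(-1)^{|\gamma|}B_\gamma\,\Phi^{S\cup V(\gamma)}+R_S,\qquad \E|R_S|=\Ot(N^{-2})\,Z,
\end{equation}
where the sum is over clusters at $S$. Applying $\E_S$ and solving for the term $\gamma=\emptyset$,
\begin{equation}\label{eq:back}
\Phi^S=\E_S\Phi-\sum_{0<|\gamma|<m}(-1)^{|\gamma|}(\E_SB_\gamma)\,\Phi^{S\cup V(\gamma)}-\E_SR_S .
\end{equation}

Take~\eqref{eq:forward} with $S=I$ and substitute~\eqref{eq:back} into it $m$ times in succession. The main terms are indexed by sequences $\Gamma=(I,\gamma_0,\ldots,\gamma_r)$ with $r<m$ and all $|\gamma_i|<m$. Here $\gamma_0$ is a cluster at $I$ and $S_0=I\cup V(\gamma_0)$; for $i\geq1$, $\gamma_i$ is a nonempty cluster at $S_{i-1}$ and $S_i=S_{i-1}\cup V(\gamma_i)$. Writing $S_\Gamma=S_r$, we obtain
\[
\Phi=\sum_\Gamma\pm\,C_\Gamma\,\E_{S_\Gamma}\Phi+R,\qquad C_\Gamma=B_{\gamma_0}\prod_{i=1}^r\E_{S_{i-1}}B_{\gamma_i}.
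\]
In every term produced, the factors depend on disjoint sets of cells, so their mean absolute values multiply. By Lemma~\ref{lem:cluster}, the terms containing some $R_S$ contribute $\Ot(N^{-2})Z$ to $\E|R|$, and those left after $m$ substitutions contribute $\Ot(N^{-\epsilon m})Z$. Thus $\E|R|=\Ot(N^{-2})Z$. The averaging operators are self-adjoint and $I\subseteq S_\Gamma$, so
\begin{equation}\label{eq:terms}
\E_\mu[g-\E_Ig]=\sum_\Gamma\pm\,\E_{x\sim\mu}\E_y\Big[(C_\Gamma-\E_IC_\Gamma)(y)\,g\big(x[S_\Gamma\leftarrow y]\big)\Big]+\Ot(N^{-2}).
\end{equation}
The terms with $\gamma_0=\emptyset$ vanish.

We now sum over $I$ and group the terms. Call the maximal intervals of $S_\Gamma$ its \emph{sites}. There are $v\leq c$ of them, each with at most $\ell+c$ cells. Number them in each of the $v!$ possible ways, giving each numbered term weight $1/v!$. A numbered term is specified by its \emph{placement}, which says where the sites lie, and its \emph{shape}, which gives their lengths and locates $I$ and the links of each $\gamma_i$ within them. There are $\Ot(1)$ shapes. Each shape occurs with every placement in which the sites neither overlap nor touch. The shape determines the sign in~\eqref{eq:terms}, and it determines $C=C_\Gamma$ as a function of the sites' contents $y$. It suffices to bound the contribution of one shape, for one string $x$.

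Call a probability density on the sites' contents \emph{balanced} if its marginal on each single site is uniform. We claim that
\begin{equation}\label{eq:balanced}
\E\,\Big|C-\sum_\tau w_\tau\kappa_\tau\Big|=\Ot(N^{-v})
\end{equation}
for some $\Ot(1)$ balanced densities $\kappa_\tau$ and weights $0\leq w_\tau=\Ot(N^{1-v})$.

Let $y^{(0)}=y$ and, for $i\geq1$, let $y^{(i)}$ be $y$ with the characters in $S_{i-1}$ replaced by new independent uniform ones. Then $C(y)$ is the probability, given $y$, of the event $\mathcal A$ that $B_{\gamma_i}(y^{(i)})=1$ for all $i$. A \emph{match} for a link of $\gamma_i$ is a choice of two distinct starting positions, one in each end. It \emph{holds} if the $k$-tuples of $y^{(i)}$ there are equal. A match is thus a set of $k$ equations between independent uniform variables, each of which has a position in a site. We also view it as an edge, possibly a loop, between the sites containing its two tuples. A \emph{witness} is a choice of one match for each link, so $\mathcal A$ is the event that some witness holds. There are $\Ot(1)$ matches and witnesses, and every witness connects all the sites, by the definition of a cluster.

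A \emph{layout} translates each site onto $\mathbb Z$, with overlaps allowed; layouts that differ by a common shift are identified. A match \emph{fits} a layout if its two tuples land on the same coordinates. A spanning tree of matches fits exactly one layout. Consider such a tree together with one further match that does not fit its layout. Their $kv$ equations form a forest on the variables. Indeed, a cycle of equations would trace a closed walk on the sites that never backtracks, since a variable occurs at most once on each side of a match. Such a walk goes around the unique cycle of matches one or more times in a single direction. The tree's equations preserve coordinates, and the further match changes them by the same nonzero amount on each trip, so we could not return to the starting variable. Hence the tree and the further match hold together with probability $N^{-v}$. Likewise, a tree alone holds with probability $N^{1-v}$.

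Let $\mathcal A_\tau$ be the event that some witness holds all of whose matches fit the layout $\tau$. Only $\Ot(1)$ of these events are nonempty, and each has probability $w_\tau=\Ot(N^{1-v})$. Except with probability $\Ot(N^{-v})$, no tree holds together with a match that does not fit its layout, and then $1_{\mathcal A}=\sum_\tau1_{\mathcal A_\tau}$. This gives~\eqref{eq:balanced}, with $\kappa_\tau$ the density of $y$ given $\mathcal A_\tau$. For any sequence $(z_t)$ over $\mathbb Z_\sigma$, adding $z_t$ to all the variables that $\tau$ puts at coordinate $t$ preserves both the uniform distribution and $\mathcal A_\tau$. These additions act transitively on the contents of any one site, so $\kappa_\tau$ is balanced. This proves the claim.

Summed over at most $P^v$ placements, the error in~\eqref{eq:balanced} is $\Ot(N^{-\epsilon})$. Since $\E_I\kappa_\tau$ is also balanced, and $\kappa_\tau-\E_I\kappa_\tau=(\kappa_\tau-1)-(\E_I\kappa_\tau-1)$, it remains to bound
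\begin{equation}\label{eq:remains}
N^{1-v}\,\Big|\sum_{\text{placements}}\E_y\big[(\kappa(y)-1)\,g(x[\text{sites}\leftarrow y])\big]\Big|
\end{equation}
for a balanced density $\kappa$. Let $\kappa^K$ be its marginal on a set $K$ of sites, and let $\psi_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\kappa^K$. Balance gives $\psi_J=0$ for $|J|=1$, so $\kappa-1=\sum_{|J|\geq2}\psi_J$. Each $\psi_J$ averages to $0$ over each site in $J$ and has $\E|\psi_J|\leq2^{|J|}$. If $|J|=2$ then $\psi_J=\kappa^J-1\geq-1$.

Fix $J$ with $|J|=j\geq2$. Fix the positions and contents of the other sites, and write those contents into $x$. Summing over their positions costs a factor of at most $P^{v-j}$, and $N^{1-v}P^{v-j}\leq N^{1-j}$. Let site $a\in J$ have $\ell_a$ cells. Mark the cells independently, giving a cell each label $a\in J$ with probability $\lambda=1/(2c(\ell+c))$ and otherwise leaving it blank. Put an interval of $\ell_a$ cells in $U_a$ if its first cell has label $a$, the next $\ell_a$ cells are blank, and it neither overlaps nor touches a fixed site. No two of these slots overlap or touch, so any choice of one slot from each family completes a placement. Conversely, every completion is such a choice with the same probability,
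\[
\lambda^j(1-j\lambda)^{\sum_{a\in J}\ell_a}\geq(\lambda/2)^j .
\]
The sum over completions is therefore $\Ot(1)$ times the expected value on $g$ of a random probe of order $j$, with function $\psi_J$. This bounds~\eqref{eq:remains} as required. \qed
\end{proof}

We say a function of several variables, such as the contents of cells or slots, has \emph{degree} at most $d$ if it is a sum of functions that each depend on at most $d$ of them. The acceptance probability of a quantum algorithm making $q$ queries has degree at most $2q$~\cite{BBC01}. The next lemma adapts Zhandry's small-range distributions and his interpolation argument~\cite{Zha12}.

\begin{lemma}\label{lem:small}
Fix a probe of order $2$. Let $F$ be a function of degree at most $b$, $b\geq1$, of the contents $(y_u)$ of all its slots, and let
\[
\Lambda(F)=\sum_{u\in U_1,\,u'\in U_2}\E\big[\psi(y_u,y_{u'})\,F\big].
\]
Then $|\Lambda(F)|\leq54\,b^3\max|F|$.
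\end{lemma}

\begin{proof}
Assume $|F|\leq1$, and notice that $\kappa=1+\psi$ is a density with uniform marginals. Draw $r$ independent pairs from $\kappa$. Let each slot choose one of the pairs, uniformly and independently, and take its first or second component according as the slot is in $U_1$ or $U_2$. The choices of $b'$ given slots induce a given partition of them into $a$ classes with probability $r^{a-b'}\prod_{i<a}(1-i/r)$. Hence the expectation of $F$ is $h_\kappa(1/r)$ for a polynomial $h_\kappa$ of degree at most $b$.

Moreover, $h_\kappa'(0)$ is the sum, over unordered pairs of slots, of the change in $\E F$ when those two slots share a draw and all the others are independent. Define $h_1$ in the same way from the constant density. Two slots in the same family contribute equally to $h'_\kappa(0)$ and $h_1'(0)$, so $\Lambda(F)=h_\kappa'(0)-h_1'(0)$.

Let $h$ be either polynomial, so $|h(1/r)|\leq1$ for every positive integer $r$. Interpolating $(h(z)-h(0))/z$ at the points $1/r_j$, where $r_j=\lfloor4b^3/j^2\rfloor$ for $1\leq j\leq b$, gives
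\[
h'(0)=\sum_{j=1}^b r_j\big(h(1/r_j)-h(0)\big)\prod_{i\neq j}\frac{r_j}{r_j-r_i}.
\]
Without the rounding, the product would have absolute value $2(b!)^2/((b-j)!\,(b+j)!)\leq2e^{-j^2/(2b)}$. Rounding does not increase the numerators. It changes each denominator by a relative amount at most $i^2j^2/(4b^3|i^2-j^2|)\leq j^2/(4b^2)\leq1/4$, so it increases the product by a factor of at most $e^{j^2/(2b)}$. Therefore $|h'(0)|\leq\sum_j16b^3/j^2\leq27b^3$. \qed
\end{proof}

\begin{lemma}\label{lem:probe}
Let $W$ be a probe of constant order $j$ and let $|g|\leq1$.
\begin{enumerate}
\item[(a)] If $g$ is the acceptance probability of a classical algorithm making $q$ queries, then $|W(g)|=O(q^j)$.
\item[(b)] If $g$ has degree at most $d$, then $|W(g)|=O(d^{2j})$.
\item[(c)] Suppose $j=2$ and $g$ is the expectation of $\bar g$ after each slot is independently resampled uniformly with probability $\theta>0$, where $|\bar g|\leq1$ and $\bar g$ has degree at most $d$. Then $|W(g)|=O(d^3/\sqrt\theta)$.
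\end{enumerate}
\end{lemma}

\begin{proof}
Given new contents for the slots, let $x^K$ be $x$ with the slots in $K$ overwritten, and let $\Delta_Kg=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}g(x^{K'})$. Since $\psi$ averages to $0$ over each argument, we can replace the value of $g$ in the definition of $W(g)$ by $\Delta_{\{u_1,\ldots,u_j\}}g$. For (a) and (b), then, it suffices to fix $y$, with $y_a$ the new contents of every slot in $U_a$, and bound the sum of these differences.

For (a), we can assume the algorithm is deterministic. Suppose $K'$ is a proper subset of $K$ and the algorithm reads no slot of $K\setminus K'$ on any input $x^{K''}$ with $K''\subseteq K'$. Then $\Delta_Kg=0$. So if $\Delta_Kg\neq0$, we can order $K$ such that each slot is read on some input obtained by overwriting a subset of the earlier ones. There are at most $(2^jq)^j$ such sets of size $j$, and each contributes at most $2^j$.

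For (b) and (c) we use the Markov brothers' inequality (see, e.g.,~\cite{BE95}) in the following form: if a polynomial of degree at most $d$ is bounded in absolute value by $1$ on $[0,1]$, then its $i$th coefficient has absolute value at most $(2d)^{2i}/(2i)!$. Overwrite each slot in $U_a$ independently with probability $\theta_a$. The expectation of $g$ is a polynomial of degree at most $d$ in $\theta_1,\ldots,\theta_j$, bounded by $1$ on the unit cube. The sum we want is its coefficient of $\theta_1\cdots\theta_j$. Applying the inequality to one variable at a time bounds this by $(2d^2)^j$, which proves (b).

Part (c) follows from (b) if $\theta<d^{-2}$, so assume otherwise. Give each slot $u$ its own new contents $y_u$, and let $F$ be the expectation of $\bar g$ when each slot of $x$ is overwritten independently with probability $\theta$. The term for $(u,u')$ in $\Lambda(F)$ survives only when both slots are overwritten. The corresponding term in $W(g)$ survives only when neither is resampled. The other slots have the same distribution in both, so
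\[
W(g)=(1-\theta)^2\,\theta^{-2}\Lambda(F).
\]
Now $F=\sum_{i\leq d}\theta^iF_i$, where $F_i=\sum_{|K|=i}\Delta_K\bar g$ has degree at most $i$ in $(y_u)$. This expression is bounded by $1$ for every $\theta\in[0,1]$, so $|F_i|\leq(2d)^{2i}/(2i)!$. For $i>b=\lceil2ed\sqrt\theta\,\rceil$ we get $\theta^i|F_i|\leq(ed\sqrt\theta/i)^{2i}\leq4^{-i}$. Hence the terms with $i\leq b$ sum to a function of degree at most $b$ that is bounded by $2$. Applying Lemma~\ref{lem:small} to that function and to each later term,
\[
|\Lambda(F)|\leq54\Big(2b^3+\sum_{i>b}i^34^{-i}\Big)=O(d^3\theta^{3/2}),
\]
which proves (c). \qed
\end{proof}

\begin{theorem}\label{thm:switch}
Let $0<\epsilon<1/2$ be constant, let $\sigma\geq2$ and $k\geq1$ with $N=\sigma^k$ sufficiently large, and let $N^{1/3}\leq P\leq N^{1-\epsilon}$. Consider an algorithm making $q$ queries to a cyclic string of length $kP$. Its acceptance probabilities on a uniformly random string and on a uniformly random string with no repeated $k$-tuple differ by $\Ot(q^2/N+N^{-\epsilon})$ if it is classical, and by $\Ot(q^3/N+N^{-\epsilon})$ if it is quantum.
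\end{theorem}

\begin{proof}
We can assume $q^2\leq N$ in the classical case and $q^3\leq N$ in the quantum case. Let $f$ be the acceptance probability, and let
\[
L=\sum_I2^{-|I|}(1-\E_I),\qquad g_t=e^{-tL}f,
\]
where $I$ ranges over the nonempty intervals of fewer than $P$ cells. The operators $\E_I$ are commuting projections, so $g_t$ is the expectation of $f$ after each interval $I$ is independently resampled with probability $1-\exp(-t2^{-|I|})$. In particular, $g_t$ is also the acceptance probability of a $q$-query algorithm of the same kind. By time $T=4\ln N$, every cell has been resampled except with probability $Pe^{-T/2}\leq1/N$, so
\[
\E_\mu f-\E f=\int_0^T\E_\mu[Lg_t]\,dt+O(1/N).
\]
The intervals with more than $2\log N$ cells contribute $O(1/N)$ to the integrand. We apply Lemma~\ref{lem:expand} to each length $\ell\leq2\log N$.

In the classical case, Lemma~\ref{lem:probe}(a) gives $N^{1-j}|W(g_t)|=O(q^j/N^{j-1})=O(q^2/N)$ for $2\leq j\leq c$, and we are done.

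In the quantum case, Lemma~\ref{lem:probe}(b) handles $j\geq3$, for which $q^{2j}/N^{j-1}\leq(q^3/N)^{j-1}\leq q^3/N$. Suppose $j=2$. Each slot is an interval of at most $\ell+c$ cells, so its coefficient in $L$ is at least $2^{-\ell-c}$. Splitting that much off each slot's coefficient puts $g_t$ in the form required by Lemma~\ref{lem:probe}(c), with $d=2q$ and $\theta=1-\exp(-t2^{-\ell-c})$. Since $1/\theta\leq1+2^{\ell+c}/t$,
\[
2^{-\ell}N^{-1}|W(g_t)|=O\big((1+t^{-1/2})\,q^3/N\big).
\]
Summing over $\ell$ and integrating over $[0,T]$ costs only a factor $\Ot(1)$. \qed
\end{proof}

We now return to Markov sources. The counting step in part (b) below follows the lower bounds for periodicity testing~\cite{LN11,CFMW10}. We will use the fact that $D(M,n)=O(\sqrt M)$ whenever $n>M$. To see this, let $r=\lceil\sqrt M\rceil$ and take $1,\ldots,r$, the numbers $ir+1\leq M$, and $M+1$.

\begin{theorem}\label{thm:lower}
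Let $0<\epsilon<1/2$ and $\eta>0$ be constants, let $\sigma\geq2$ and $k\geq1$ with $N=\sigma^k$ sufficiently large, and let $M=\lfloor N^{1-\epsilon}\rfloor$. Suppose an algorithm makes at most $q$ queries to the first $n$ characters of a source. Suppose it guesses the entropy correctly, with probability at least $1/2+\eta$, on the uniform memoryless source and on every stationary ergodic $k$th-order Markov source with entropy $0$.
\begin{enumerate}
\item[(a)] If $n\leq M$, then $q=\Omt(\sigma^{k/3})$ if the algorithm is quantum and $q=\Omt(\sigma^{k/2})$ if it is classical.
\item[(b)] If $n>M$ and the algorithm is classical, then $q=\Omt(D(M,n))$. In particular, $q=\Omt\big(\sigma^{(1-\epsilon)k/2}/\sqrt{\log n}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Repeating a cyclic string with no repeated $k$-tuple, from a uniformly random starting point, gives a stationary ergodic $k$th-order Markov source with entropy $0$. Since $\mu$ is invariant under rotation, the algorithm guesses ``$0$'' with probability at least $1/2+\eta$ on the periodic extension of a string drawn from $\mu$. On the uniform source it does so with probability at most $1/2-\eta$.

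For (a), take $P=M$. The first $n$ characters of a uniformly random cyclic string of length $kP$ are distributed like those of the uniform source, so the bounds follow from Theorem~\ref{thm:switch}.

For (b), since $D(M,n)=O(\sqrt N)$, we can assume $q$ is small enough that the classical bound in Theorem~\ref{thm:switch} is at most $\eta$. Then, for every $P$ with $M/2<P\leq M$, the algorithm guesses ``$0$'' with probability at least $1/2$ on the periodic extension of a uniformly random string of length $kP$. Cut the positions into consecutive blocks of length $k$, numbered from $1$. We can couple that run with a run on the uniform source so that the two agree until the algorithm has queried two different blocks whose numbers are congruent modulo $P$. On the uniform source, therefore, this happens with probability at least $\eta$.

Let $A$ be the set of block numbers queried in $\lceil(\ln N)/\eta\rceil$ independent runs on the uniform source. With positive probability, every integer in $(M/2,M]$ divides a nonzero difference of elements of $A$. Every positive integer up to $M$ has a multiple in that range, so $D(M,n)=O(q\log N)$. Finally, for any set $A$ as in the definition of $D(M,n)$, the product of its positive differences is at most $n^{|A|^2}$ and is divisible by $\mathrm{lcm}(1,\ldots,M)=2^{\Omega(M)}$. Hence $D(M,n)=\Omega(\sqrt{M/\log n})$. \qed
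\end{proof}

It remains to show that these bounds cannot be improved much, even under Gagie's weaker promise. The algorithms use standard ideas. The first combines the birthday paradox with Ambainis's quantum walk, which decides with $O(m^{2/3})$ queries and arbitrarily small constant error whether some two of $m$ items satisfy a given relation~\cite{Amb07,CE05}. The second detects periods by a joint measurement of several coset states, in the manner of Ettinger, H{\o}yer and Knill~\cite{EHK04}. We count only queries, not running time.

\begin{theorem}\label{thm:upper}
Fix $k\geq1$ and $0<\epsilon<1/2$, and let $\sigma$ be sufficiently large. Suppose a stationary ergodic $k$th-order Markov source has entropy either $0$ or at least $\log(\sigma-k)$. We can decide which, with probability at least $2/3$, using
\begin{enumerate}
\item[(a)] $O(\sigma^{k/2})$ classical or $O(\sigma^{k/3})$ quantum queries, if the horizon is at least $N^{1/2+\epsilon}$;
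\item[(b)] $O(1)$ quantum queries if the horizon is at least $N^{1+\epsilon}$, and $O(\log N)$ if it is at least $2N$;
\item[(c)] $O(D(N,n)\log N)$ classical queries, if the horizon is at least $2n$ and $n>N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be the output. If the entropy is $0$, then each $k$-tuple determines the next character and $s$ has a period $p\leq N$. Otherwise, let $\delta=\log(\sigma/(\sigma-k))=O(1/\sigma)$. Any $l$ consecutive characters then have entropy at least $l(\log\sigma-\delta)$, even conditioned on the characters before them. Each test below always guesses correctly when the entropy is $0$, so we need analyze only the other case.

For (a), parse a prefix of $s$ into $m=\lceil4\sqrt N\rceil$ blocks $Y_i$ of length $k+1$, with a separator of length $k$ before and after each, adjacent blocks sharing a separator. Say two blocks \emph{conflict} if they differ in the last character only. We guess ``$0$'' unless we find a conflict, by reading all the blocks or by the quantum walk. Given the separators, the blocks are independent, and their total entropy is at least $m(k+1)\log\sigma-O(m\delta)$. By Pinsker's inequality we can couple them, independently given the separators, with independent uniform blocks $Y'_i$ so that $\sum_i\Pr[Y_i\neq Y_i']=O(m\sqrt\delta)$. The uniform blocks contain a conflict with probability at least $0.99$. The expected number of their conflicts $(i,j)$ with $Y_i\neq Y'_i$ is $O(m^2\sqrt\delta/N)=o(1)$. Hence the true blocks contain a conflict with probability at least $0.98$.

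For (b), we can assume the horizon $n$ is at most $N^2$. For $i\leq n'=n-3k$, let $y_i$ be the $3k$ characters starting at position $i$. With $3k$ queries we prepare the uniform superposition of the states $|i\rangle|y_i\rangle$ and discard the second register, leaving a state $\rho$. If $s$ has period $p$, then $\rho$ is supported on the $p$-dimensional space $V_p$ of vectors with period $p$. We prepare $r$ copies of $\rho$, measure whether they lie in the span of the spaces $V_p^{\otimes r}$ for $p\leq N$, and guess ``$0$'' if they do.

Given the characters before position $i$, at most $n$ of the $N^3$ values of $y_i$ make it equal to some $y_j$ with $j<i$. By Pinsker's inequality, this happens with probability at most $1/N+O(\sqrt\delta)=O(\sigma^{-1/2})$. The trace distance from $\rho$ to the maximally mixed state is at most the fraction of the indices $i$ for which $y_i$ is not unique, so its expectation is $O(\sigma^{-1/2})$. The span has dimension at most $N^{r+1}$, so we err with probability at most $N(N/n')^r+O(r\sigma^{-1/2})$. This is $o(1)$ with $r=\lceil2/\epsilon\rceil$ if $n\geq N^{1+\epsilon}$, and with $r=\lceil2\log N\rceil$ if $n\geq2N$.

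For (c), let $A$ attain $D(N,n)$. Choose $r=\lceil2\log N\rceil$ independent uniform shifts $t\in\{1,\ldots,n\}$ and read $s_{a+t}$ for each of them and each $a\in A$. We guess ``$0$'' if some two elements of $A$ give equal characters for every chosen shift. Call $s$ bad if some two elements give equal characters for at least half of all $n$ shifts. A uniformly random string is bad with probability at most $n^22^n\sigma^{-n/2}\leq\sigma^{-n/4}$. The relative entropy of the first $2n$ characters of $s$ with respect to the uniform distribution is at most $2n\delta$, so $s$ is bad with probability at most $(2n\delta+1)/((n/4)\log\sigma)=o(1)$. If it is not, we err with probability at most $|A|^22^{-r}=O(1/N)$. \qed
\end{proof}

\end{document}
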